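# On the Price of Convexity in Variational Inference

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Loopy belief propagation (BP) seeks stationary points of a nonconvex free energy. A long line of work replaces this objective with a convex one [e.g., 15, 19, 25], so that inference reaches a global optimum. London, Huang and Getoor [16] gave conditions for a modulus of convexity that does not decay with the size of the model, which benefits learning [17, 24]. They left open what convexity costs in the accuracy of the marginals.

Experiments suggest that there is a cost, since BP often beats its convex variants [19]. Yet the exact free energy is convex. One might therefore hope to close the gap with better counting numbers, larger regions, or weights that are learned to compensate for the approximation [24]. We show that the gap cannot be closed in general, and that it can be as large as possible. The cause is the following property, which every globally optimized free energy imposes on its marginals.

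**Definition 1.** A map $f:\mathbb R^m\to[-1,1]^m$ is *$\zeta$-monotone* if $(f(x)-f(x'))\cdot(x-x')\ge-\zeta$ for all $x,x'$.

We exhibit sparse binary models on which a constant number of BP iterations predicts almost perfectly, while convex inference does essentially no better than *ignoring the graph*. This holds for:

- every convex free energy with bounded regions and bounded weights, however they are learned, on Ising models (Theorem 1);
- convex entropy approximations with regions of linear size and semidefinite constraints, on models with three-way factors (Theorem 2);
- every polynomial-time convex method on the latter models, assuming Feige's hypothesis (Theorem 3).

The first two results are unconditional. On the same models, an intractable strongly convex free energy is almost perfect. Inference can thus be any two of convex, tractable and accurate, but under Feige's hypothesis it cannot be all three.

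The proofs use strong convexity as a tool for lower bounds. Any convex method yields a strongly convex one that is at least as accurate on a slightly stronger signal. That method is stable, so it remains accurate after we erase a weak bias on which BP depends. It is then solving a problem that is too hard for it.

Earlier separations concern narrower classes of methods. Linear and semidefinite relaxations have known limits for decoding [10, 23] and tensor completion [1]. These results use the fact that a relaxation bounds the true optimum, which a learned free energy need not do. Moitra et al. [20] showed that robustness keeps a semidefinite program from reaching the community detection threshold, and our use of stability follows their idea. Celentano and Montanari [4] proved that convex penalties can lose to message passing in regression (see also [22]). Their gap is statistical, whereas here an accurate convex method exists.

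## 2 Background and Notation

Let $G\triangleq(\mathcal V,\mathcal E)$ have $n$ nodes and $m$ factors, each factor being a set of $r\in\{2,3\}$ nodes. The labels $Y_v\in\{\pm1\}$ are independent with mean $\eta\in(0,1)$. For a labeling $y$, let $y_e\triangleq\prod_{v\in e}y_v$ and $\hat y\triangleq(y_e)_{e\in\mathcal E}$. We observe
$$X\triangleq\hat Y+\sigma g,$$
where $\sigma>0$ is fixed and $g$ is an independent standard Gaussian vector. With $h\triangleq\operatorname{atanh}\eta$, the posterior is the Markov network
$$p(y\mid x)\propto\exp\Big(h\sum_v y_v+\sigma^{-2}\,x\cdot\hat y\Big).\tag{1}$$
For $r=2$ this is an Ising model. For $r=3$ it becomes pairwise if we add an eight-state node for each factor [26].

We use two families, with $n\to\infty$ and all other parameters fixed. In the *Ising family*, $G$ is a $d$-regular graph that is locally tree-like: for each radius, all but $o(m)$ edges have an acyclic neighborhood of that radius. In the *three-way family*, $G$ consists of $m=\Delta n$ independent, uniformly random triples.

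The risk of a predictor $f:\mathbb R^m\to[-1,1]^m$ is
$$L(f)\triangleq\tfrac1m\,\mathbb E\|f(X)-\hat Y\|^2,$$
where $\|\cdot\|$ is the 2-norm. This equals the Bayes risk plus the mean squared distance from $f$ to the true marginals, $\mathbb E[\hat Y\mid X]$.

Our baseline ignores the graph and predicts $\tau(x_e)\triangleq\tanh(x_e/\sigma^2)$, the posterior mean of a fair sign. Its risk is
$$L_0\triangleq1-\lambda,\qquad \lambda\triangleq\mathbb E\,\tau(1+\sigma g_e)=\mathbb E\,\tau(1+\sigma g_e)^2 .$$

**Definition 2.** A *convex variational method* consists of a compact convex set $\tilde{\mathcal M}$, whose elements $\mu$ include coordinates $\hat\mu=(\mu_e)_{e\in\mathcal E}\in[-1,1]^m$, and a continuous convex function $F$ on $\tilde{\mathcal M}$. On input $x$, it returns $f(x)\triangleq\hat\mu$ for a maximizer of
$$J_x(\mu)\triangleq x\cdot\hat\mu-F(\mu).\tag{2}$$

An entropy approximation $\Psi$ for Equation 1 corresponds to $F(\mu)=-\sigma^2(h\sum_v\mu_v+\Psi(\mu))$. In general, $F$ may depend on $G$, $\eta$, $\sigma$ and independent training data, though not on $x$. A learned positive weight on $x$ can be absorbed into $F$. If Equation 2 is always solved to within $\zeta/2$, then adding the optimality inequalities for $x$ and $x'$ shows that $f$ is $\zeta$-monotone.

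BP starts from messages $\omega^0_{v\to e}\triangleq\eta$ and iterates
$$\omega^{t+1}_{v\to e}\triangleq\tanh\Big(h+\sum_{e'\ni v,\;e'\ne e}\operatorname{atanh}\Big(\tau(x_{e'})\prod_{u\in e'\setminus v}\omega^t_{u\to e'}\Big)\Big).$$
Its prediction is $\mathrm{BP}_t(x)_e\triangleq\tanh\big(x_e/\sigma^2+\operatorname{atanh}\prod_{v\in e}\omega^t_{v\to e}\big)$.

The next two propositions show that our models are easy for BP and for intractable convex inference. Both follow from standard arguments [5, 8, 12], given in Appendix A.

**Proposition 1.** *(a) In the Ising family, suppose $(d-1)\lambda>1$, and let $q\triangleq1-\frac1{(d-1)\lambda}$. Then, for every $\eta\in(0,1)$,*
$$\limsup_{t\to\infty}\limsup_{n\to\infty}L(\mathrm{BP}_t)\le\frac{1-q^2}{1-q^2\lambda}\,L_0\le\frac2{(d-1)\lambda}.$$
*(b) In the three-way family, $\limsup_n\mathbb E_G\,L(\mathrm{BP}_1)\le1/(\Delta\lambda\eta^4)$.*

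**Proposition 2.** *Let $F(\mu)=\frac12\|\hat\mu\|^2$, which is 1-strongly convex in $\hat\mu$. If $\tilde{\mathcal M}$ is the marginal polytope, then $L(f)\le1.2\,\sigma\sqrt{n/m}$. If $r=2$ and $\tilde{\mathcal M}$ is the set of correlation matrices, then $L(f)\le3\sigma\sqrt{n/m}$.*

All of these risks become arbitrarily small when $d$ or $\Delta$ is a large constant. The baseline $L_0$ does not change.

## 3 From Convexity to Stability

Given a convex variational method $f$, let $f_\kappa$ be the method with free energy $F(\mu)+\frac\kappa2\|\hat\mu\|^2$. This is the Moreau–Yosida regularization of $f$. By strong convexity, $f_\kappa$ is uniquely defined and $(1/\kappa)$-Lipschitz. Running it on $x+\kappa b$ is loss-adjusted inference [18] toward the target $b$, which gives the following comparison.

**Lemma 1.** *Fix $\kappa>0$, inputs $x,u\in\mathbb R^m$ and $b\in\{\pm1\}^m$. If $\mu$ maximizes $J_x$ to within $\zeta$, then*
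$$\|f_\kappa(u)-b\|^2\le\|\hat\mu-b\|^2+\frac{2\zeta+4\|u-x-\kappa b\|_1}{\kappa}.$$

Nearly the same guarantee is available from a constant number of calls to $f$, without access to its objective.

**Lemma 2.** *Let $f$ be $\zeta$-monotone and $\kappa\in(0,1)$. Starting from $a=0$, repeat*
$$a\leftarrow(1-\kappa)a+\kappa f(u-\kappa a)$$
*for $\lceil\kappa^{-1}\log\kappa^{-1}\rceil$ steps, and call the result $A(u)$. For all $x,u\in\mathbb R^m$ and $b\in\{\pm1\}^m$,*
$$\|A(u)-b\|^2\le\|f(x)-b\|^2+\frac{2\zeta+4\|u-x-\kappa b\|_1}{\kappa}+5\kappa m.$$

Accuracy therefore transfers from the true distribution to any nearby one.

**Lemma 3.** *Let $\hat Y$ and $B$ be any random sign vectors, jointly independent of $g$, that differ in at most $\delta m$ coordinates on average. Let $\kappa\in(0,1)$ and $U\triangleq(1+\kappa)B+\sigma g$. For a convex variational method and a $\zeta$-monotone map, respectively,*
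$$\tfrac1m\mathbb E\|f_\kappa(U)-B\|^2\le L(f)+12\delta/\kappa,\tag{3}$$
$$\tfrac1m\mathbb E\|A(U)-B\|^2\le L(f)+(12\delta+2\zeta/m)/\kappa+5\kappa.\tag{4}$$

We will choose $B$ so that the method cannot distinguish it from independent fair signs. The left-hand sides are then controlled by a scalar bound.

**Fact 1.** *Any estimate of a fair sign $B_e$ from $(1+\kappa)B_e+\sigma g_e$ and independent information has mean squared error at least $L_0-2\kappa$.*

The proofs for this section are in Appendix B.

## 4 Tree-Reweighting, Counting Numbers and Hierarchies

A *region-based* method has a collection of regions $R\subseteq\mathcal V$ that includes every factor. Its pseudomarginals are distributions $\mu_R$ on $\{\pm1\}^R$ that agree on overlaps, and $\mu_e$ denotes the mean of $y_e$ under them. Its free energy is $\sum_RF_R(\mu_R)$, where each $F_R$ is continuous and convex.

**Definition 3.** A region-based method is *$(\rho,W)$-local* if every region has diameter at most $\rho$ in $G$, and $|F_R|\le W$ for all $R$.

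Under Heskes' conditions [15], a counting number entropy is a nonnegative combination of node, edge and conditional entropies, each of which is concave on a node or an edge. The tree-reweighted entropy [25] has the same form, as one sees by rooting each tree. With bounded potentials and counting numbers, these methods are local. So are the convexified Bethe approximation [19] and its strongly convex version [16].

**Theorem 1.** *In the Ising family, for any constants $\rho$ and $W$, every sequence of $(\rho,W)$-local methods satisfies*
$$\liminf_{n\to\infty}L(f)\ge L_0-10\sqrt\eta .$$

The proof is in Appendix C. The bound does not depend on $d$, $\rho$ or $W$. The functions $F_R$ need not be entropies and need not be tied. The regions may even be much larger than the neighborhoods that BP reads.

The condition $(d-1)\lambda>1$ in Proposition 1 is the Kesten–Stigum condition. It holds whenever $d\ge2+\sigma^2$, since comparison with the best linear estimator gives $\lambda>1/(1+\sigma^2)$. Throughout this regime, BP improves on the baseline by an amount that stays positive as $\eta\to0$, while the improvement of the best local convex method vanishes. For $\sigma=1$, the separation already occurs on cubic graphs.

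By Proposition 2, semidefinite constraints overcome this barrier for Ising models of large degree. With three-way factors they do not.

**Theorem 2.** *For every $\Delta$ there is an $\alpha>0$ such that the following holds in the three-way family, with probability $1-o(1)$ over $G$. Take any region-based method whose regions have at most $\alpha n$ nodes, and whose terms $F_R$ are unchanged by negating any label. Its pseudomarginals may also be required to have positive semidefinite moment matrices, indexed by sets of at most $\alpha n$ nodes. Add to its free energy any continuous convex $F'$ with $|F'|\le\gamma m$. The resulting method satisfies*
$$L(f)\ge L_0-6\sqrt\gamma .$$

The proof, in Appendix D, uses the sum-of-squares lower bound of Grigoriev [11] and Schoenebeck [21]. Entropies and conditional entropies have the required symmetry, and their counting numbers may be unbounded. The true node potentials give $\gamma=\sigma^2h/\Delta$. Thus, as $\Delta$ grows, the risk of BP tends to zero while this lower bound tends to $L_0$.

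## 5 Polynomial-Time Methods

We now drop all assumptions on the form of the free energy. A *polynomial-time method* is a randomized polynomial-time algorithm that takes $G$ and outputs a circuit for a predictor $f_G$. It can generate its own training data, since the model is easy to sample. We call the method $\zeta$-monotone if every predictor that it can output is $\zeta$-monotone.

A 3XOR instance is a pair $(G,b)$, where $G$ has three-way factors and $b\in\{\pm1\}^m$. It is *$(1-\delta)$-satisfiable* if some labeling has $y_e=b_e$ on all but $\delta m$ factors. A random instance has $G$ from the three-way family and $b$ uniform. We use the 3XOR form of Feige's hypothesis [9], for randomized algorithms.

**Hypothesis 1.** For every $\delta>0$ and every sufficiently large constant $\Delta$, no randomized polynomial-time algorithm does both of the following for all large $n$: accept a random instance with probability at least $1/2$, and accept each $(1-\delta)$-satisfiable instance with probability at most $1/n$.

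**Theorem 3.** *Assume Hypothesis 1. Fix $\sigma$ and $\eta$, and let $\Delta$ be a sufficiently large constant. In the three-way family, every $\eta m$-monotone polynomial-time method satisfies*
$$\limsup_{n\to\infty}\mathbb E\,L(f_G)\ge L_0-50\sqrt\eta .$$

Hence, for any $\epsilon>0$, there is a family of constant average degree on which BP and a strongly convex free energy both have risk below $\epsilon$, but no polynomial-time convex method keeps its risk below $L_0-\epsilon$.

The theorem covers every objective of the form in Equation 2, convex or not, that can always be optimized to within $\eta m/2$ in polynomial time. Some assumption is necessary: if $\mathrm P=\mathrm{NP}$, the first method of Proposition 2 is tractable. The proof, in Appendix E, turns an accurate predictor into a refutation algorithm, in the spirit of Daniely et al. [6] and Barak and Moitra [1].

If we allow a less natural distribution, a generic cryptographic assumption suffices, and training time can be unlimited. The construction adapts an idea from robust classification [3, 7].

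**Theorem 4.** *Suppose there are one-way functions secure against polynomial-size circuits. Then there is an efficiently samplable family of distributions for $\hat Y\in\{\pm1\}^m$ on which a polynomial-time predictor has risk $o(1)$, while every $o(m)$-monotone predictor of polynomial circuit size has risk at least $L_0-o(1)$.*

The Bayes predictor is always monotone, being the gradient of a convex function. Theorem 4 shows that restricting a learned denoiser to be monotone can nonetheless forfeit the entire benefit of the model.

## 6 Conclusion

We have shown that the accuracy lost by convexifying a free energy cannot always be recovered through learning, larger regions or tighter relaxations. A guarantee of global optimality forces a degree of stability, and stable inference can be hard on models where accurate inference is easy.

The results have limits. They concern the marginals that a method returns when the observations enter through their log-likelihood, up to a common weight. Some such restriction is needed, since arbitrary features or post-processing could simply run BP. Theorems 3 and 4 are conditional, and we have not optimized the constants. Our examples say nothing about grids. It remains open to characterize the models on which tractable convex inference matches BP.

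## References

[1] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *Conference on Learning Theory*, 2016.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

[3] S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn. Adversarial examples from computational constraints. In *Intl. Conference on Machine Learning*, 2019.

[4] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 2022.

[5] V. Chandrasekaran and M. Jordan. Computational and statistical tradeoffs via convex relaxation. *Proceedings of the National Academy of Sciences*, 2013.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. In *Symposium on Theory of Computing*, 2014.

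[7] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. In *Conference on Learning Theory*, 2019.

[8] W. Evans, C. Kenyon, Y. Peres, and L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

[9] U. Feige. Relations between average case complexity and approximation complexity. In *Symposium on Theory of Computing*, 2002.

[10] B. Ghazi and E. Lee. LP/SDP hierarchy lower bounds for decoding random LDPC codes. In *Symposium on Discrete Algorithms*, 2015.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.

[12] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

[13] D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. on Information Theory*, 2011.

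[14] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[15] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *Journal of Artificial Intelligence Research*, 2006.

[16] B. London, B. Huang, and L. Getoor. On the strong convexity of variational inference. In *NIPS Workshop on Advances in Variational Inference*, 2014.

[17] B. London, B. Huang, and L. Getoor. The benefits of learning with strongly convex approximate inference. In *Intl. Conference on Machine Learning*, 2015.

[18] D. McAllester, T. Hazan, and J. Keshet. Direct loss minimization for structured prediction. In *Neural Information Processing Systems*, 2010.

[19] O. Meshi, A. Jaimovich, A. Globerson, and N. Friedman. Convexifying the Bethe free energy. In *Uncertainty in Artificial Intelligence*, 2009.

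[20] A. Moitra, W. Perry, and A. Wein. How robust are reconstruction thresholds for community detection? In *Symposium on Theory of Computing*, 2016.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Foundations of Computer Science*, 2008.

[22] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[23] P. Vontobel and R. Koetter. Bounds on the threshold of linear programming decoding. In *IEEE Information Theory Workshop*, 2006.

[24] M. Wainwright. Estimating the "wrong" graphical model: Benefits in the computation-limited setting. *Journal of Machine Learning Research*, 2006.

[25] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. on Information Theory*, 2005.

[26] M. Wainwright and M. Jordan. *Graphical Models, Exponential Families, and Variational Inference*. Now Publishers, 2008.

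## A Proofs of Propositions 1 and 2

We begin with a bound for linear estimators.

**Fact 2.** *Let $Z$ be a random sign, and let $W_i$ be independent with $\mathbb EW_i=\mathbb EW_i^2=p_i<1$. Some linear combination of the products $ZW_i$ estimates $Z$ with mean squared error $c\triangleq\big(1+\sum_i\frac{p_i}{1-p_i}\big)^{-1}$.*

Indeed, coefficients $a_i$ give error $(1-\sum_ia_ip_i)^2+\sum_ia_i^2p_i(1-p_i)$, and we take $a_i=c/(1-p_i)$.

**Proof** [Proposition 1] Consider a factor $e$ whose neighborhood is a tree to the depth read by BP. The labels are independent a priori, so $\omega^t_{v\to e}$ is the conditional mean of $Y_v$ given the observations in its branch. Therefore
$$q^t_{v\to e}\triangleq\mathbb E[Y_v\,\omega^t_{v\to e}]=\mathbb E[(\omega^t_{v\to e})^2],$$
the message has mean squared error $1-q^t_{v\to e}$, and $q^0_{v\to e}=\eta^2$.

For another factor $e'\ni v$, we can write
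$$\tau(X_{e'})\prod_{u\in e'\setminus v}\omega^t_{u\to e'}=Y_vW_{e'},\qquad W_{e'}\triangleq Y_{e'}\tau(X_{e'})\prod_{u\in e'\setminus v}Y_u\,\omega^t_{u\to e'}.$$
The variable $Y_{e'}\tau(X_{e'})$ is independent of the labels, and the other terms depend on disjoint branches. Thus the $W_{e'}$ are independent, with mean and second moment $p_{e'}\triangleq\lambda\prod_uq^t_{u\to e'}$. The conditional mean is at least as accurate as a linear estimator, so Fact 2 gives
$$1-q^{t+1}_{v\to e}\le\Big(1+\sum_{e'}p_{e'}\Big)^{-1}.\tag{5}$$
Likewise, $\mathrm{BP}_t(X)_e$ is the conditional mean of $Y_e$ given $X_e$ and the branches. With $Q\triangleq\prod_{v\in e}q^t_{v\to e}$, Fact 2 bounds its error by
$$\Big(1+\frac Q{1-Q}+\frac\lambda{1-\lambda}\Big)^{-1}=\frac{1-Q}{1-Q\lambda}\,L_0\le1-Q.\tag{6}$$

For (a), Equation 5 reads $q^{t+1}\ge(d-1)\lambda q^t/(1+(d-1)\lambda q^t)$. This map is increasing, and its iterates converge to $q$ from any positive start. The claim follows from Equation 6 and $1-q^2\le2(1-q)$.

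For (b), the neighborhood of $e$ is a tree with probability $1-o(1)$. The number of other factors at each of its nodes converges in distribution to a Poisson variable $N$ with mean $3\Delta$. By Equations 5 and 6, the limiting risk is at most
$$3\,\mathbb E\frac1{1+N\lambda\eta^4}\le\frac3{\lambda\eta^4}\,\mathbb E\frac1{1+N}\le\frac1{\Delta\lambda\eta^4}.\qquad\blacksquare$$

**Proof** [Proposition 2] The prediction is the Euclidean projection of $X$ onto a convex set that contains $\hat Y$. Hence $\|f(X)-\hat Y\|^2\le\sigma g\cdot(f(X)-\hat Y)$, and so
$$mL(f)\le\sigma\,\mathbb E\max_{\mu\in\tilde{\mathcal M}}g\cdot\hat\mu .$$
For the marginal polytope, this is a maximum of $2^n$ Gaussians of variance $m$, whose mean is at most $\sqrt{2mn\log2}$. For correlation matrices, orient the edges. Grothendieck's inequality bounds the maximum by $1.79\max_{y,y'}\sum_{(u,v)}g_{uv}y_uy'_v$, whose mean is at most $1.79\sqrt{4mn\log2}\le3\sqrt{mn}$. ∎

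## B Proofs of Lemmas 1–3 and Fact 1

Throughout, let $\xi\triangleq u-x-\kappa b$.

**Proof** [Lemma 1] Up to an additive constant, the objective that defines $f_\kappa(u)$ is
$$\nu\mapsto J_x(\nu)+\xi\cdot\hat\nu-\tfrac\kappa2\|\hat\nu-b\|^2 .$$
Comparing its maximizer $\nu$ with $\mu$ gives
$$\tfrac\kappa2\big(\|\hat\nu-b\|^2-\|\hat\mu-b\|^2\big)\le J_x(\nu)-J_x(\mu)+\xi\cdot(\hat\nu-\hat\mu)\le\zeta+2\|\xi\|_1.\qquad\blacksquare$$

**Proof** [Lemma 2] All iterates lie in $[-1,1]^m$. Let $a$ be an iterate and $c\triangleq f(u-\kappa a)$. Since $(u-\kappa a)-x=\kappa(b-a)+\xi$, monotonicity implies
$$(c-f(x))\cdot(b-a)\ge-(\zeta+2\|\xi\|_1)/\kappa .$$
We also have $2(f(x)-a)\cdot(b-a)\ge\|b-a\|^2-\|f(x)-b\|^2$. Combining the two,
$$2(c-a)\cdot(b-a)\ge\|b-a\|^2-Q,\qquad Q\triangleq\|f(x)-b\|^2+(2\zeta+4\|\xi\|_1)/\kappa .$$
The next iterate, $a'=a+\kappa(c-a)$, therefore satisfies
$$\|a'-b\|^2\le(1-\kappa)\|a-b\|^2+\kappa Q+4\kappa^2m .$$
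After $t$ steps the squared error is at most $(1-\kappa)^tm+Q+4\kappa m$. Our choice of $t$ makes $(1-\kappa)^t\le\kappa$. ∎

**Proof** [Lemma 3] Apply Lemmas 1 and 2 with $x=X$, $u=U$ and $b=B$, so that $\xi=B-\hat Y$. If $B$ and $\hat Y$ differ in $N$ coordinates, then $\|\xi\|_1=2N$ and $\|f(X)-B\|^2\le\|f(X)-\hat Y\|^2+4N$. Take expectations and use $4+8/\kappa\le12/\kappa$. ∎

**Proof** [Fact 1] Let $M(s)$ be the minimum mean squared error of a fair sign in Gaussian noise, at signal-to-noise ratio $s$. Let $V\le1$ be the posterior variance. Guo et al. [13] show that $M'(s)=-\mathbb EV^2$. The best linear estimator gives $M(s)\le1/(1+s)$, so $M'(s)\ge-M(s)\ge-1/s$. Since $M(\sigma^{-2})=L_0$, integrating up to $(1+\kappa)^2\sigma^{-2}$ gives an error of at least $L_0-2\log(1+\kappa)\ge L_0-2\kappa$. ∎

## C Proof of Theorem 1

The main step is that each output of a strongly convex local method is nearly determined by nearby observations.

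**Lemma 4.** *Fix $d,\rho,W,M$ and $\kappa,\epsilon>0$. There is a radius $\ell$ with the following property. For every $(\rho,W)$-local method on a $d$-regular graph, there is a map $f^{\mathrm{loc}}$ whose coordinate $e$ depends only on the inputs within distance $\ell$ of $e$, such that*
$$\|f_\kappa(u)-f^{\mathrm{loc}}(u)\|^2\le\epsilon m\qquad\text{for all }u\in[-M,M]^m .$$

**Proof** Implicit constants depend only on $d,\rho,W,M,\kappa$. There are $O(m)$ regions. Each has size $O(1)$ and meets $O(1)$ others.

Represent pseudomarginals by their moments $z_S\triangleq\mathbb E\prod_{v\in S}y_v$, with one coordinate for each nonempty $S$ contained in a region. Agreement on overlaps is then automatic. Let $z_{(R)}$ collect the coordinates with $S\subseteq R$, and let $\hat z$ collect the edge coordinates. The remaining constraints are $z_{(R)}\in\mathcal P_R$, where $\mathcal P_R$ is the set on which
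$$1+\sum_{\emptyset\ne S\subseteq R}z_S\prod_{v\in S}y_v\ge0\qquad\text{for all }y\in\{\pm1\}^R .$$
Note that $\mathcal P_R$ contains the unit ball of the 1-norm. The method $f_\kappa$ maximizes
$$J(z)\triangleq u\cdot\hat z-\tfrac\kappa2\|\hat z\|^2-\sum_RF_R(z_{(R)})$$
subject to these constraints.

*Smoothing.* For $\beta\in(0,1)$, define $J^\beta$ on the whole cube $\{z:|z_S|\le1\}$ by replacing each $F_R$ with its Moreau envelope,
$$\min_{w\in\mathcal P_R}\;F_R(w)+\frac{\|z_{(R)}-w\|^2}{2\beta^3}.$$
Then $J^\beta$ is concave, its gradient is $O(\beta^{-3})$-Lipschitz, and $J^\beta\ge J$ at feasible points. We claim that
$$\max J^\beta\le\max J+O(\beta m).\tag{7}$$

Let $z$ maximize $J^\beta$, and let $w_R$ be the inner minimizers. We have $J^\beta(z)\ge J(0)\ge-O(m)$, and all terms other than the penalties total $O(m)$. Hence
$$\sum_R\|z_{(R)}-w_R\|^2=O(\beta^3m).$$
Call $R$ *bad* if $\|z_{(R)}-w_R\|_1>\beta$. There are $O(\beta m)$ bad regions. For every other region,
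$$\frac{z_{(R)}}{1+\beta}=\frac{w_R+\beta w'}{1+\beta}\qquad\text{for some }w'\text{ with }\|w'\|_1\le1 .$$
This point lies in $\mathcal P_R$, and by convexity its value under $F_R$ is at most $F_R(w_R)+2\beta W$.

Let $z'$ equal $z/(1+\beta)$, except that $z'_S=0$ whenever $S$ meets a bad region. On a bad region, $z'$ represents the uniform distribution. On any other region, zeroing these moments replaces some labels with independent fair signs. Thus $z'$ is feasible. The zeroing affects $O(\beta m)$ regions, at a cost of $O(1)$ each, and every other term loses $O(\beta)$. Therefore $J(z')\ge J^\beta(z)-O(\beta m)$, which proves Equation 7.

*Local optimization.* Run $t$ steps of projected gradient ascent on $J^\beta$ over the cube, starting from $0$, with a fixed step size of order $\beta^3$. The result $z^t$ is within $O(m/(\beta^3t))$ of the maximum value [2, Theorem 3.1]. By Equation 7, a maximizer of $J$ is within $O(\beta m)$ of it. Because $J^\beta$ is $\kappa$-strongly concave in $\hat z$,
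$$\|f_\kappa(u)-\hat z^t\|^2=O\big(\beta m+m/(\beta^3t)\big).$$
Choose $\beta$, and then $t$, to make this at most $\epsilon m$. Projection onto the cube acts coordinatewise, and a gradient step couples only coordinates that share a region. So $z^t_e$ depends only on inputs within distance $O(t)$ of $e$, and we take $f^{\mathrm{loc}}(u)\triangleq\hat z^t$. ∎

**Proof** [Theorem 1] We may assume $\eta<1/6$, since otherwise the bound is negative. Let $\kappa\triangleq\sqrt{6\eta}$. Couple $Y$ with a uniform labeling that differs from it at each node with probability $\eta/2$. Let $B$ be the vector of edge products of the uniform labeling. Lemma 3 applies with $\delta=\eta$.

Fix $\epsilon>0$. Since $f_\kappa$ is $(1/\kappa)$-Lipschitz and $U$ has Gaussian tails, clipping $U$ to $[-M,M]^m$ changes $f_\kappa(U)$ by at most $\epsilon m$ in mean square, for an $M$ independent of $n$. Apply Lemma 4 to the clipped input.

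For all but $o(m)$ edges $e$, the neighborhood of radius $\ell$ is a tree. The edge products of a uniform labeling of a tree are independent fair signs. By Fact 1, coordinate $e$ of $f^{\mathrm{loc}}$ therefore has error at least $L_0-2\kappa$ as an estimate of $B_e$. Using the triangle inequality, and letting $n\to\infty$ and then $\epsilon\to0$,
$$\liminf_n\tfrac1m\mathbb E\|f_\kappa(U)-B\|^2\ge L_0-2\kappa .$$
Equation 3 now gives $\liminf_nL(f)\ge L_0-2\kappa-12\eta/\kappa=L_0-4\sqrt{6\eta}\ge L_0-10\sqrt\eta$. ∎

## D Proof of Theorem 2

We write $\circ$ for the coordinatewise product, and again represent pseudomarginals by their moments. A moment matrix has entries $z_{S\triangle T}$, where $z_\emptyset=1$ and $S,T$ range over a family of node sets.

**Fact 3** ([11, 21])**.** *For every $\Delta$ there is an $\alpha>0$ such that a random 3XOR instance $(G,b)$ has the following property with probability $1-o(1)$. There are numbers $(\nu_S)_{|S|\le2\alpha n}$, with $\nu_\emptyset=1$ and $\nu_e=b_e$ for every factor, such that the matrix $(\nu_{S\triangle T})_{|S|,|T|\le\alpha n}$ is positive semidefinite.*

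**Proof** [Theorem 2] By Markov's inequality, with probability $1-o(1)$ over $G$, more than half of all vectors $b$ have this property. By the Schur product theorem, these vectors are closed under $\circ$, so they form a subgroup of $\{\pm1\}^m$. Hence *every* $b$ has the property. Fix such a $G$.

Fix $b$ and the corresponding $\nu$. On a region $R$, the numbers $\nu_S$ are the moments of a probability distribution. Indeed, the indicator of a labeling of $R$ equals its own square, so positive semidefiniteness gives it a nonnegative mass.

Let $z$ be feasible. On each region, $z\circ\nu$ is obtained from $z$ by negating a random set of labels, drawn according to $\nu$. It is therefore a distribution, and convexity and symmetry give
$$F_R\big((z\circ\nu)_{(R)}\big)\le F_R(z_{(R)}).$$
Its moment matrices are positive semidefinite whenever those of $z$ are, again by the Schur product theorem. Its factor coordinates are $\hat z\circ b$, which has the same norm as $\hat z$.

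Let $f^0_\kappa$ be the regularized method without the term $F'$. We have shown that its optimal value at $u\circ b$ is at least its optimal value at $u$. Exchanging the two inputs shows that the values are equal, so $z\circ\nu$ is optimal for $u\circ b$ whenever $z$ is optimal for $u$. By uniqueness of the factor coordinates,
$$f^0_\kappa(u\circ b)=f^0_\kappa(u)\circ b\qquad\text{for all }u\text{ and }b .$$
Consequently, $\frac1m\mathbb E\|f^0_\kappa((1+\kappa)b+\sigma g)-b\|^2$ is the same for every $b$. Averaging over uniform $b$ and using Fact 1, it is at least $L_0-2\kappa$.

A maximizer of the objective with $F'$ is within $2\gamma m$ of optimal for the objective without it. Lemma 1, with $x=X$, $b=\hat Y$ and $u=X+\kappa\hat Y$, thus yields
$$L_0-2\kappa\le L(f)+4\gamma/\kappa .$$
Take $\kappa=\sqrt{2\gamma}$, or let $\kappa\to0$ if $\gamma=0$. ∎

## E Proofs of Theorems 3 and 4

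In both proofs, all inputs lie in $[-m,m]^m$ except with exponentially small probability. Rounding them to sufficiently many bits adds $o(m)$ to $\|\xi\|_1$ in Lemma 2, so we suppress finite precision.

**Proof** [Theorem 3] Let $\kappa\triangleq\sqrt\eta$ and $K\triangleq\lceil4/\kappa\rceil$. Take $\Delta$ large enough that Hypothesis 1 holds with $\delta=\eta/K$ at density $K\Delta$. Suppose that some $\eta m$-monotone polynomial-time method has $\mathbb EL(f_G)\le L_0-50\kappa$ for all large $n$.

Given an instance $(G,b)$ with $m=\Delta n$ factors, run the method to obtain $f_G$, and form the map $A$ of Lemma 2. Let $B\triangleq b\circ\hat y$ for a uniform labeling $y$, and let $U\triangleq(1+\kappa)B+\sigma g$. Define
$$Z\triangleq\tfrac1m\,\mathbb E_{y,g}\|A(U)-B\|^2-L(f_G).$$
Both terms are means of efficiently samplable variables in $[0,4]$. By Hoeffding's inequality, we can estimate $Z$ to within $\kappa$ in polynomial time, with failure probability at most $n^{-2}$.

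*Nearly satisfiable instances.* Suppose a labeling $y^\star$ violates at most $\eta m$ factors. Then $B$ differs in at most $\eta m$ coordinates from the factor products of $y^\star\circ y$, which is a uniform labeling. Coupling this labeling with $Y$ changes at most $3\eta m/2$ products on average. Equation 4 therefore applies with $\delta=3\eta$ and $\zeta=\eta m$, giving
$$Z\le38\eta/\kappa+5\kappa=43\kappa .$$
This holds for every $G$ and every predictor that the method can output.

*Random instances.* If $b$ is uniform, then $B$ is uniform and independent of $G$ and $f_G$. By Fact 1,
$$\mathbb EZ\ge L_0-2\kappa-\mathbb EL(f_G)\ge48\kappa .$$
Since $Z\le4$, it follows that $\Pr(Z\ge47\kappa)\ge\kappa/4$.

*The algorithm.* Given an instance with $K\Delta n$ factors, split it into $K$ blocks of $\Delta n$ factors. Estimate $Z$ for each block, and accept if any estimate exceeds $45\kappa$.

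If the instance is $(1-\eta/K)$-satisfiable, then every block is $(1-\eta)$-satisfiable, so we accept with probability at most $K/n^2\le1/n$ for large $n$. If the instance is random, then the blocks are independent, so we accept with probability at least
$$1-(1-\kappa/4)^K-o(1)\ge1-1/e-o(1)>1/2 .$$
This contradicts Hypothesis 1. ∎

**Proof** [Theorem 4] By Håstad et al. [14], there is a polynomial-time generator that stretches $k$ uniform signs to $k^3$ signs, whose output no polynomial-size circuit distinguishes from uniform with nonnegligible advantage. Let $\hat Y$ consist of $k$ copies of each seed sign, followed by the output of the generator. Thus $m=k^2+k^3$.

Averaging the noisy copies recovers the whole seed with probability at least $1-ke^{-k/(2\sigma^2)}$. Running the generator on the result gives a polynomial-time predictor with risk $o(1)$.

Now let $f$ be an $o(m)$-monotone predictor of polynomial circuit size, and fix $\kappa\in(0,1)$. Obtain $B$ from $\hat Y$ by replacing the first $k^2$ coordinates with independent fair signs. Then $\delta\le1/k$, and Equation 4 gives
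$$\tfrac1m\mathbb E\|A(U)-B\|^2\le L(f)+5\kappa+o(1).$$
The quantity $\frac1m\|A(U)-B\|^2$ lies in $[0,4]$, and a randomized polynomial-size circuit computes it from $B$. Since $B$ is pseudorandom, its mean changes by $o(1)$ when $B$ is replaced by a uniform vector. By Fact 1, that mean is at least $L_0-2\kappa$. Hence $L(f)\ge L_0-7\kappa-o(1)$, and $\kappa$ was arbitrary. ∎
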